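# Registration of heavy-tailed warped distributions with Wasserstein's distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed number of samples are warped from an unknown template. Their deformation parameters are estimated by aligning the samples on their pooled law in the quadratic Wasserstein distance. Strong consistency is known under second moment assumptions. We determine what is needed in their place, under continuity, tightness and identifiability conditions.

In any Polish space, it suffices that the cost saved by a deformation has an integrable bound. In $\mathbb R^m$, consider deformations that move a distant point $x$ by at most order $|x|^a$, $0\le a\le 1$, and can pull it inwards by that order. Strong consistency is then equivalent to a finite moment of order $1+a$. For $a<1$, consistency in probability is equivalent to a tail of order $o(t^{-1-a})$. In the location/scale model it is equivalent to Lévy's condition for attraction to the normal law. Compact families of deformations supported in a fixed ball need no moment at all.

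*Keywords:* Wasserstein distance, deformation, heavy tails, laws of large numbers.

## 1. Introduction

Samples that measure the same phenomenon often differ by a shift, a change of scale or a nonlinear distortion. Agulló-Antolín et al. (2015) describe this by the model

$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J, \tag{1}$$

where the $\varepsilon_{ij}$ are independent copies of a variable $\varepsilon$ with unknown law $\mu$. They estimate $\theta^\star$ by minimizing the sum of the squared Wasserstein distances between the un-warped samples and their mixture. Their Theorem 3.1 gives strong consistency when every un-warped law has a second moment.

Related work also stays within the moment class of the distance. For a barycentric criterion on the line, del Barrio et al. (2019) obtain consistency and asymptotic normality with more than four moments. The theory of minimum Wasserstein estimators in Bassetti et al. (2006) and Bernton et al. (2019) starts from the convergence of the empirical measure in the distance being minimized. Dedecker and Merlevède (2019) quantify that convergence under moment conditions.

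With infinite variance this starting point is lost, because the criterion is almost surely unbounded even at the true parameter. We show that the same estimator, without trimming, can still be consistent. For the families on $\mathbb R^m$ in the table, and under the assumptions of Section 3, the conditions shown are necessary and sufficient.

| Deformations | Almost surely | In probability |
|---|---|---|
| compact family supported in a ball | no condition | no condition |
| translations | $\mathbf E\lvert\varepsilon\rvert<\infty$ | $t\,\mathbf P(\lvert\varepsilon\rvert>t)\to0$ |
| displacement of exact order $\lvert x\rvert^a$, $0<a<1$ | $\mathbf E\lvert\varepsilon\rvert^{1+a}<\infty$ | $t^{1+a}\,\mathbf P(\lvert\varepsilon\rvert>t)\to0$ |
| location/scale | $\mathbf E\lvert\varepsilon\rvert^2<\infty$ | Lévy's condition (3) |

If one sample is translated onto a single other sample, the optimal shift is the difference of the means. The second row then reduces to the laws of large numbers of Kolmogorov and Feller. No such formula is available for the pooled criterion or for nonlinear deformations. To our knowledge, these cases have not been treated with infinite variance.

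Several ideas come from earlier work. Subtracting the criterion at a fixed parameter to save a moment goes back to Huber (1967), and is used for Fréchet means by Sturm (2003) and Schötz (2022). Their criteria are sums of independent terms, whereas ours is the value of a matching problem. Monotone transport without moments is studied by McCann (1995) and Segers (2022). We also use the decomposition of a flow into cycles and paths (Ford and Fulkerson, 1962), dyadic shells as in Dereich et al. (2013) and Fournier and Guillin (2015), and a theorem of Kesten (1971).

Section 2 describes the model and Section 3 states the results. Section 4 rewrites the criterion as a matching problem. Examples are in Section 5 and proofs in Section 6.

## 2. The deformation model

Let $(E,d)$ be a complete separable metric space. Fix $x_0\in E$ and write $|x|=d(x,x_0)$. When $E=\mathbb R^m$, the distance is Euclidean and $x_0=0$. Weak convergence is denoted by $\rightharpoonup$, and $\bar F(t)=\mathbf P(|\varepsilon|>t)$.

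The deformations are measurable maps $\varphi_\lambda:I_a\to I_b$ between subsets of $E$, indexed by $\lambda\in\Lambda\subset\mathbb R^p$. The template $\mu$ is any probability on $I_a$, and $J\ge2$ is fixed. Let $\mu_j$ be the law of $X_{1j}$. Let $\mu_j^{(n)}$ and $P_j$ be the empirical laws of $(X_{ij})_{i\le n}$ and $(\varepsilon_{ij})_{i\le n}$.

The first sample is the reference. Thus $\theta_1=\theta_1^\star$ is known, and $\theta=(\theta_2,\dots,\theta_J)$ ranges over $\Theta=\Lambda^{J-1}$. Put

$$T_{j,\lambda}=\varphi_\lambda^{-1}\circ\varphi_{\theta_j^\star},\qquad \mu_j^{(n)}(\theta)=(T_{j,\theta_j})_\#P_j,\qquad \mu^{(n)}(\theta)=\frac1J\sum_{j=1}^J\mu_j^{(n)}(\theta).$$

Let $W_2^2(P,P')$ be the infimum of $\int d(x,y)^2\,d\pi$ over the couplings $\pi$ of $P$ and $P'$. The criterion is

$$M_n(\theta)=\sum_{j=1}^JW_2^2\big(\mu_j^{(n)}(\theta),\mu^{(n)}(\theta)\big).$$

It is finite for every $\mu$, since the measures involved have finite support. We study any measurable $\widehat\theta^{(n)}$ such that

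$$M_n(\widehat\theta^{(n)})\le\inf_\Theta M_n+\gamma_n, \tag{2}$$

where $\gamma_n\ge0$ is deterministic and tends to $0$. Exact minimizers are included.

## 3. Consistency of the estimated parameters

### 3.1. Assumptions

We keep three assumptions of Agulló-Antolín et al. (2015), with their labels.

**(A1)** Each $\varphi_\lambda$ is a bijection from $I_a$ onto $I_b$.

**(A3)** The map $(\lambda,x)\mapsto\varphi_\lambda^{-1}(x)$ is continuous on $\Lambda\times I_b$.

**(A5)** For $j\ge2$, the equality $(T_{j,\lambda})_\#\mu=\mu$ holds only for $\lambda=\theta_j^\star$.

We weaken their moment assumption A2 and their tightness assumption A4. Fix a locally bounded $L:\Lambda\to[0,\infty)$ and set $\ell(\theta)=1+\max_{j\ge2}L(\theta_j)$.

**(B2)** There is a nonnegative $G\in L^1(\mu)$ such that, for all $\theta,j,k$ and all $x,y\in I_a$,

$$d(x,y)^2-d(T_{j,\theta_j}x,T_{k,\theta_k}y)^2\le \ell(\theta)^2\,\{G(x)+G(y)\}.$$

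**(B4)** There is $\nu\in(0,1)$ with the following property. For every $R>0$ and $j\ge2$, there are a closed set $S$ with $\mu_j(S)<\nu$ and a compact $\Lambda_0\subset\Lambda$ such that

$$\lambda\notin\Lambda_0,\quad |x|<R+L(\lambda)\quad\Longrightarrow\quad\varphi_\lambda(x)\in S.$$

Take $L=0$. Then $\mathbf E|\varepsilon|^2<\infty$, which is A2 at the true parameter only, gives B2 with $G=2|\cdot|^2$. For closed $\Lambda$, A4 gives B4. The original theorem is stated for open $\Lambda$, but its proof applies A3 and A5 at all accumulation points of the estimator. We therefore read it with $\Lambda$ closed, and it is then a special case of Theorem 3.1 below. B4 is automatic when $\Lambda$ is compact.

The next two conditions concern $E=\mathbb R^m$ and an exponent $a\in[0,1]$. The first bounds the displacement.

**(C1)** There is $C_0\ge1$ with $|T_{j,\lambda}x-x|\le C_0(1+L(\lambda))(1+|x|)^a$ for all $j\ge2$, $\lambda$ and $x$.

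The second says that this order is attained. It is used only for the converses.

**(C2)** There is $c>0$ such that the following holds.

- If $a=0$: for $\lambda$ near $\theta_2^\star$ and $|b|\le c$, the map $T_{2,\lambda}+b$ equals some $T_{2,\lambda'}$.
- If $a>0$: $\sup_x(1+|x|)^{-a}|T_{2,\lambda}x-x|\to0$ as $\lambda\to\theta_2^\star$. Moreover, for every $z\in I_a$ of large enough norm, some $\lambda$ in a fixed compact subset of $\Lambda$ satisfies $|T_{2,\lambda}z|\le|z|-c|z|^a$.

### 3.2. Main results

**Theorem 3.1.** *Under A1, B2, A3, B4 and A5, almost surely $\widehat\theta^{(n)}\to\theta^\star$ and $\mu^{(n)}(\widehat\theta^{(n)})\rightharpoonup\mu$.*

The proof also applies when each sample is stationary and ergodic, with arbitrary dependence between samples. The remaining results concern model (1).

**Theorem 3.2.** *Let $E=\mathbb R^m$, $0\le a\le1$ and $q=1+a$. Assume A1, A3, B4, A5 and C1.*

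*(i) If $\mathbf E|\varepsilon|^q<\infty$, then $\widehat\theta^{(n)}\to\theta^\star$ almost surely. If $\mathbf E|\varepsilon|^q=\infty$ and C2 holds, this convergence has probability zero.*

*(ii) If $t^q\bar F(t)\to0$ as $t\to\infty$, then $\widehat\theta^{(n)}\to\theta^\star$ in probability. If $a<1$ and C2 holds, this tail condition is also necessary.*

The restriction $a<1$ in (ii) cannot be removed. Put $V(t)=\mathbf E[|\varepsilon|^2\mathbf 1_{|\varepsilon|\le t}]$ and consider the condition

$$t^2\bar F(t)=o\big(1+V(t)\big),\qquad t\to\infty. \tag{3}$$

For nonconstant $|\varepsilon|$, this is Lévy's criterion for $|\varepsilon|$ to lie in the domain of attraction of the normal law (Feller, 1971, Section XVII.5). It holds, for instance, when $\bar F(t)\sim t^{-2}\log t$.

**Theorem 3.3.** *Let $E=\mathbb R^m$.*

*(i) Under A1, and C1 and C2 with $a=1$, consistency in probability implies (3).*

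*(ii) Let $\varphi_\lambda(x)=x/\lambda_2+\lambda_1$ with $\Lambda=\mathbb R^m\times(0,\infty)$, and suppose that $\mu$ is not a point mass. Then $\widehat\theta^{(n)}$ is consistent in probability if and only if (3) holds. It is strongly consistent if and only if $\mathbf E|\varepsilon|^2<\infty$.*

For other families with $a=1$, we do not close the gap between the necessary condition (3) and the sufficient condition $t^2\bar F(t)\to0$.

**Theorem 3.4.** *Let $I_a=I_b=E=\mathbb R^m$, let $\Lambda$ be compact, and suppose that all the $\varphi_\lambda$ equal the identity outside one ball. Under A1, A3 and A5, $\widehat\theta^{(n)}\to\theta^\star$ almost surely, with no condition on the tails of $\mu$.*

The proofs have three parts.

- We rewire almost all of an optimal matching at $\widehat\theta^{(n)}$ to obtain a competitor at $\theta^\star$. The remaining pairs are kept, so their large costs nearly cancel in the comparison (Section 4).
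- For convergence in probability, we bound the lengths of the matched pairs shell by shell (Lemma 6.1).
- For the converses, we show that one large observation drives the estimator away from $\theta^\star$ (Lemma 6.3).

## 4. The criterion as a matching problem

From now on, an *observation* is an index $(i,j)$, located at the point $\varepsilon_{ij}$. Given $\theta$, write $Tx=T_{j,\theta_j}x$ for an observation $x$ of sample $j$.

Take $J$ copies of each observation of sample $j$. A *system* is a choice, for each $j$, of a bijection from these $nJ$ copies onto the set of all observations. Let $\mathcal E_j$ be the set of pairs $e=(x_e,y_e)$ of the $j$-th bijection. We call $e$ an *edge*, with *tail* $x_e$ and *head* $y_e$, and give it weight $w=1/(nJ)$. The total weight is $J$, and the edges incident to one observation weigh at most $2/n$. By Birkhoff's theorem,

$$M_n(\theta)=\min_{\text{systems}}\ \sum_e w\,d(Tx_e,Ty_e)^2. \tag{4}$$

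Permuting heads within an $\mathcal E_j$ gives another system.

Partition $E$ into countably many cells, and call an edge a *loop* if its ends lie in the same cell. Given a set $\mathcal F$ of edges and a cell $Q$, let $\Delta_j(Q)$ be the weight of the edges of $\mathcal F\cap\mathcal E_j$ with tail in $Q$, minus the weight of those with head in $Q$. Put $D=\sum_{j,Q}|\Delta_j(Q)|$.

**Lemma 4.1.** *The edges of $\mathcal F$ that are not loops split into two sets $\mathcal C$ and $\mathcal R$ such that:*

*(a) the heads of $\mathcal C$ can be permuted within each $\mathcal E_j$ so that all its edges become loops;*

*(b) the edges of $\mathcal R$ with tail in any given cell weigh at most $D$.*

Now take $\theta=\widehat\theta^{(n)}$, $\ell=\ell(\widehat\theta^{(n)})$ and an optimal system in (4). Define

$$g_e=d(x_e,y_e)^2-d(Tx_e,Ty_e)^2,$$

$$\Gamma_n(\tau)=\sum_ew\Big(\frac{g_e}{\ell^2}-\tau\Big)_+,\qquad \Psi_n=\sum_ew\min\Big\{1,\frac{d(Tx_e,Ty_e)^2}{\ell^2}\Big\}.$$

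The next two lemmas are deterministic. They hold along any sequence of values of $n$, and the points $\varepsilon_{ij}$ may depend on $n$. They assume that

$$P_j\rightharpoonup\mu\quad\text{and}\quad\mu_j^{(n)}\rightharpoonup\mu_j\qquad\text{for all }j, \tag{5}$$

which holds almost surely in model (1).

**Lemma 4.2.** *Under (5), for each $\eta>0$ there are numbers $\varrho_n(\eta)\in[0,J]$ tending to $0$ such that, for all $\tau\ge0$,*

$$\Psi_n\le J\eta^2+\gamma_n+(\tau+1)\varrho_n(\eta)+\Gamma_n(\tau).$$

**Lemma 4.3.** *Assume (5), A1, A3, B4 and A5. If $\Psi_n\to0$, then $\widehat\theta^{(n)}\to\theta^\star$ and $\mu^{(n)}(\widehat\theta^{(n)})\rightharpoonup\mu$.*

By passing to almost surely convergent subsequences, Lemma 4.3 also shows that $\Psi_n\to0$ in probability implies consistency in probability.

## 5. Applications

Replacing $\varphi_\lambda$ by $f\circ\varphi_\lambda$, for a homeomorphism $f$, leaves the maps $T_{j,\lambda}$ unchanged. Each example therefore extends to such compositions.

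### 5.1. Example 1: Translations

Let $\varphi_\lambda(x)=x+\lambda$ with $\Lambda=\mathbb R^m$, and take $L(\lambda)=|\lambda|/2$. If $|x|<R+L(\lambda)$, then $|\varphi_\lambda(x)|>|\lambda|/2-R$, so B4 holds. Conditions A1, A3, A5, C1 and C2 hold with $a=0$ for every $\mu$.

Hence the estimator is strongly consistent for stable templates of index greater than one. It is inconsistent for a Cauchy template.

### 5.2. Example 2: Shifts on a power scale

For $0<a<1$ and $\lambda,x\in\mathbb R$, let

$$h(x)=\operatorname{sign}(x)\{(1+|x|)^{1-a}-1\},\qquad\varphi_\lambda(x)=h^{-1}(h(x)+\lambda).$$

The derivative of $h^{-1}$ at $y$ is $(1+|y|)^{a/(1-a)}/(1-a)$. With $u=\theta_j^\star-\lambda$, this gives

$$|T_{j,\lambda}x-x|\le\frac{|u|(1+|u|)^{a/(1-a)}}{1-a}\,(1+|x|)^a.$$

So C1 holds with $L(\lambda)=(|\lambda|/2)^{1/(1-a)}$. The same derivative, with $u=-\operatorname{sign}z$, gives C2. B4 follows from $h(R+L(\lambda))\le R^{1-a}+|\lambda|/2$, and A1, A3 and A5 hold for every $\mu$. Thus every exponent in $(1,2)$ is the exact moment threshold of some model.

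### 5.3. Example 3: Affine maps

For affine deformations, C1 holds with $a=1$ and a suitable $L$. C2 holds as soon as the linear part of some $T_{2,\lambda}$ has operator norm less than one. The converses use only A1, C1 and C2, so a second moment is then necessary for strong consistency.

### 5.4. Example 4: Logarithmic deformations

Let $\varphi_\lambda(x)=\lambda^{-1}\log x$ on $(0,\infty)$, with $\Lambda=[\lambda_0,\infty)$, $\lambda_0>0$ and $\mu((1,\infty))>0$. Then A1, A3 and A5 hold. B4 holds with $L=0$ and $S=(-\infty,s]$ for a small $s>0$. Here A2 requires moments of all orders, while Theorem 3.1 requires only the second.

### 5.5. Example 5: Flows of vector fields

Agulló-Antolín et al. (2015, Section 5.5) consider flows of smooth vector fields supported in a common bounded set. Theorem 3.4 applies to any compact identifiable family of such flows.

## 6. Appendix

Constants $C$ may change from line to line.

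### 6.1. Proofs of Theorems 3.1 and 3.4

**Proof of Lemma 4.1.** Fix $j$, and view $\mathcal F\cap\mathcal E_j$ as a directed multigraph on the cells. Remove the loops. Then remove directed cycles, putting their edges in $\mathcal C$, until none remains. On each cycle, give every edge the head of its predecessor. This proves (a).

These removals do not change $\Delta_j$. In the remaining acyclic graph, let $\mathcal A$ consist of a cell $Q$ and all cells from which $Q$ can be reached. No edge enters $\mathcal A$ from outside, and every edge starting in $Q$ leaves $\mathcal A$. So the edges starting in $Q$ weigh at most $\sum_{Q'\in\mathcal A}\Delta_j(Q')$. Summing over $j$ proves (b). □

**Proof of Lemma 4.2.** By separability, $E$ has a partition into $\mu$-continuity sets $Q_1,Q_2,\dots$ of diameter at most $\eta$. Apply Lemma 4.1 to all the edges. With $\bar P=J^{-1}\sum_jP_j$, (5) and Scheffé's lemma give

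$$D=\sum_{j,i}|P_j(Q_i)-\bar P(Q_i)|\to0.$$

By (b), the weight of $\mathcal R$ is at most

$$\varrho_n(\eta):=\inf_{l\ge0}\Big\{lD+\sum_jP_j\Big(\bigcup_{i>l}Q_i\Big)\Big\},$$

which tends to $0$.

Rewire $\mathcal C$ as in (a), and use the resulting system at $\theta^\star$. By (2),

$$\sum_ew\,d(Tx_e,Ty_e)^2\le M_n(\theta^\star)+\gamma_n\le J\eta^2+\sum_{e\in\mathcal R}w\,d(x_e,y_e)^2+\gamma_n.$$

Subtracting the terms of $\mathcal R$ on the left gives

$$\sum_{e\notin\mathcal R}w\,d(Tx_e,Ty_e)^2\le J\eta^2+\gamma_n+\sum_{e\in\mathcal R}w\,g_e\le J\eta^2+\gamma_n+\ell^2\{\tau\varrho_n(\eta)+\Gamma_n(\tau)\}.$$

Divide by $\ell^2\ge1$, and add $\varrho_n(\eta)$ for the contribution of $\mathcal R$ to $\Psi_n$. □

**Proof of Lemma 4.3.** As in Agulló-Antolín et al. (2015), we first prove compactness and then identify the limit. Write $\theta=\widehat\theta^{(n)}$.

Suppose that the sequence is not relatively compact in $\Theta$. Along a subsequence, some coordinate $\theta_k$ leaves every compact set and satisfies $\ell\le C(1+L(\theta_k))$. Indeed, if $\ell$ is bounded, any escaping coordinate will do. Otherwise take a coordinate at which $L$ is largest.

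Choose $R$ with $\mu(|x|\ge R-1)<(1-\nu)/(2J)$, and take $S$ from B4. By the portmanteau theorem, $\mu_k^{(n)}(S)<\nu$ eventually. Hence edges of $\mathcal E_1$ of total weight at least $(1-\nu)/J$ satisfy $|Ty_e|\ge R+L(\theta_k)$. Eventually, at least half of this weight also satisfies $|Tx_e|=|x_e|<R-1$. For these edges,

$$d(Tx_e,Ty_e)\ge1+L(\theta_k)\ge\ell/C,$$

which contradicts $\Psi_n\to0$.

So the sequence is relatively compact and $\ell$ is bounded. The couplings $\mathcal E_j$ then show that the Prokhorov distance between $\mu_j^{(n)}(\theta)$ and $\mu^{(n)}(\theta)$ tends to $0$. Since $\mu_1^{(n)}(\theta)=P_1$, all these measures converge weakly to $\mu$.

If $\theta_j\to\lambda$ along a subsequence, A3 and the extended continuous mapping theorem give $\mu_j^{(n)}(\theta)\rightharpoonup(T_{j,\lambda})_\#\mu$. By A5, $\lambda=\theta_j^\star$. □

**Proof of Theorem 3.1.** By B2 and the strong law, almost surely for every integer $\tau$,

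$$\Gamma_n(\tau)\le2\sum_j\int(G-\tau/2)_+\,dP_j\longrightarrow2J\int(G-\tau/2)_+\,d\mu.$$

In Lemma 4.2 let $n\to\infty$, then $\tau\to\infty$ and $\eta\to0$. This gives $\Psi_n\to0$, and Lemma 4.3 concludes. □

**Proof of Theorem 3.4.** Take $L=0$. All the maps $T_{j,\lambda}$ preserve a ball $\Omega=\{|x|\le R\}$ and fix the points outside it. Work on the almost sure event where (5) holds and all observations lie in the support of $\mu$. We claim that the edges with an end in $\Omega$ have bounded length, uniformly in $n$.

Suppose that, along a subsequence, some $\mathcal E_j$ contains an edge $(x_n,y_n)$ with $x_n\in\Omega$, $|y_n|\to\infty$ and $y_n/|y_n|\to u$. Then $x\cdot u$ is unbounded above on the support of $\mu$. So some bounded open set $O\subset\{x\cdot u>R+1\}$ has positive mass.

Since $\liminf P_j(O)>0$ and the laws of the heads are tight, $\mathcal E_j$ eventually contains an edge $(x'_n,y'_n)$ with $x'_n\in O$ and $y'_n$ bounded. Exchanging the two heads cannot lower the cost, so

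$$(Tx_n-x_n')\cdot(y_n-Ty_n')\ge0.$$

Dividing by $|y_n|$ gives $\liminf\,(Tx_n-x'_n)\cdot u\ge0$. But this quantity is at most $-1$. The case of a head in $\Omega$ is symmetric, and the claim follows.

All other edges have $g_e=0$. Thus $\Gamma_n(\tau)=0$ for some $\tau$ independent of $n$, and Lemmas 4.2 and 4.3 apply. □

### 6.2. Two estimates for heavy-tailed matchings

For the rest of the paper, $E=\mathbb R^m$, $q=1+a$ and $r_e=1+\max(|x_e|,|y_e|)$.

**Lemma 6.1.** *Let $0\le a<1$ and $\sigma\ge1$. Single out one observation $z$. Suppose that the others are i.i.d. with $\mathbf P(|\varepsilon|>s)\le(\sigma/s)^q$ for all $s>0$. Let $\mathcal F_r$ be the set of edges not incident to $z$ with $r/2<\max(|x_e|,|y_e|)\le r$.*

*For $2\sigma\le r\le\sigma n^{1/q}$, there is a function $Z_r\ge0$ of the observations other than $z$ with the following two properties. First,*

$$\mathbf EZ_r\le C\Big\{\Big(\frac\sigma r\Big)^\alpha+\Big(\frac r{\sigma n^{1/q}}\Big)^\alpha\Big\},$$

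*where $C$ and $\alpha\in(0,1)$ depend only on $a,m,J$. Second, whenever $K\ge1$ and $|Tx-x|\le K(1+|x|)^a$ for all observations, every optimal system satisfies*

$$r^a\sum_{e\in\mathcal F_r}w\,|x_e-y_e|\le K\sigma^qZ_r. \tag{6}$$

*Proof.* Dividing all points and their images by $\sigma$ preserves the bound on the displacement, so we may assume $\sigma=1$. Let $\eta\in[1/r,1]$, to be chosen later, and let $h=\eta r\ge1$. Partition $\mathbb R^m$ into cubes of side $h$, one of them centred at $0$. Apply Lemma 4.1 to all edges not incident to $z$.

Let $\sum'$ denote summation over the observations other than $z$, and set

$$H=\frac2n\sum\nolimits'\mathbf 1_{|\varepsilon|>r/2},\qquad \Sigma=\frac1n\sum\nolimits'(h^2+|\varepsilon|^{2a})\mathbf 1_{|\varepsilon|\ge h/2}.$$

The weight of $\mathcal F_r$ is at most $H$. We have $\mathbf EH\le Cr^{-q}$ and, because $2a<q$, $\mathbf E\Sigma\le Ch^{2-q}$. We bound the contributions to (6) of the three kinds of edges.

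*Loops.* They contribute at most $\sqrt m\,r^ahH$, whose mean is at most $C\eta$.

*Edges of $\mathcal C$.* Write $\|f\|^2=\sum_{e\in\mathcal C}w|f_e|^2$, and let $y'_e$ be the permuted heads. Optimality gives $\|Tx-Ty\|\le\|Tx-Ty'\|$. Also $\|Ty'-y'\|=\|Ty-y\|$. By the triangle inequality,

$$\|x-y\|\le\|x-y'\|+2\|Tx-x\|+2\|Ty-y\|.$$

We have $|x_e-y'_e|\le\sqrt m\,h$. An edge of $\mathcal C$ is not a loop, so its end of larger norm has norm at least $h/2$. Charging each edge to that end gives $\|x-y\|\le CK\sqrt\Sigma$.

By the Cauchy–Schwarz inequality, $\mathcal C\cap\mathcal F_r$ contributes at most $CKr^a\sqrt{H\Sigma}$. Moreover,

$$\mathbf E\big[r^a\sqrt{H\Sigma}\big]\le Cr^{a-q/2}h^{1-q/2}=C\eta^{1-q/2}.$$

*Edges of $\mathcal R$.* The tails of $\mathcal F_r$ lie in at most $C\eta^{-m}$ cubes, so these edges contribute at most $Cr^q\eta^{-m}D$. Let $\mu$ be the common law of the observations other than $z$. Let $P_j'$ be the empirical law of sample $j$ after deleting the row that contains $z$. Then

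$$D\le D':=\frac Cn+2\sum_{j,Q}|P'_j(Q)-\mu(Q)|.$$

Put $R=r\eta^{-m-1}$. At most $N=C\eta^{-m(m+2)}$ cubes meet the ball of radius $R$. For these cubes, use the binomial variance, the Cauchy–Schwarz inequality and

$$\sum_Q\mu(Q)(1-\mu(Q))\le2\mu(|x|\ge h/2)\le Ch^{-q}.$$

For the other cubes, use $\mathbf E|P_j'(Q)-\mu(Q)|\le2\mu(Q)$. This gives

$$\mathbf ED'\le C\big\{n^{-1}+(Nh^{-q}/n)^{1/2}+R^{-q}\big\}.$$

Since $r^q\le n$ and $1\le q<2$, it follows with $\beta=m+1+m(m+2)/2$ that

$$r^q\eta^{-m}\,\mathbf ED'\le C\big\{\eta^{-\beta}(r^q/n)^{1/2}+\eta\big\}.$$

Choose $\eta=\max\{1/r,(r^q/n)^{1/(2\beta+2)}\}$, so that the right side is at most $C\eta$. Then

$$Z_r=C\big(r^ahH+r^a\sqrt{H\Sigma}+r^q\eta^{-m}D'\big)$$

satisfies (6) and has mean at most $C\eta^{1-q/2}$. Take $\alpha=(1-q/2)/(2\beta+2)$. □

**Lemma 6.2.** *Let $v_n\ge1$ and $t_n=\sqrt{nv_n}$. Suppose that $\sup_{s\le t_n}s^2\bar F(s)\le v_n$ for large $n$, and that $n\bar F(\delta t_n)\to0$ for every $\delta>0$. Then $M_n(\theta^\star)/v_n\to0$ in probability.*

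*Proof.* By convexity, $M_n(\theta^\star)\le J^{-1}\sum_{j,k}W_2^2(P_j,P_k)$. Fix $\delta\le1/2$. With probability tending to one, all observations have norm at most $\delta t_n$. They then lie in the shells $A_1=\{|x|\le1\}$ and $A_r=\{r/2<|x|\le r\}$, for $r=2^i\le2\delta t_n$. These shells satisfy $\mu(A_r)\le4v_n/r^2$.

Put $\eta_r=(r/t_n)^{2/(m+4)}$. Divide $A_r$ into at most $C\eta_r^{-m}$ cells of diameter at most $\eta_rr$. Match as much mass as possible within cells, and use $|x-y|^2\le2|x|^2+2|y|^2$ for the rest. This gives

$$W_2^2(P_j,P_k)\le\sum_rr^2\Big\{\eta_r^2P_j(A_r)+2\sum_{Q\subset A_r}|P_j(Q)-P_k(Q)|\Big\}.$$

The mean of the right side is at most

$$Cv_n\sum_r\big\{\eta_r^2+\eta_r^{-m/2}r/t_n\big\}=2Cv_n\sum_r\eta_r^2\le C'v_n\,\delta^{4/(m+4)}.$$

Since $\delta$ is arbitrary, the lemma follows. □

### 6.3. The effect of one large observation

**Lemma 6.3.** *Assume A1, C1 and C2. There are a neighbourhood $\mathcal N$ of $\theta^\star$ on which $\ell$ is bounded, and positive constants $\kappa,c_1,C_1,A$, with the following properties. Let $\theta\in\mathcal N$, and let $z$ be an observation of sample $2$.*

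*(a) If every other observation satisfies $1+|x|\le\kappa|z|$, then for any optimal system at $\theta$,*

$$M_n(\theta)-\inf M_n\ge c_1\frac{|z|^q}n-C_1\sum_{e\not\ni z}w\,\{r_e^a|x_e-y_e|+r_e^{2a}\}. \tag{7}$$

*(b) If $(1+|z|)^q>A\sum'(1+|\varepsilon|)^q$, then $M_n(\theta)-\inf M_n\ge1$.*

*Proof.* We change only $\theta_2$ and keep the system. Call the new maps $T'$. In both cases below, $T$ and $T'$ move each $x$ by at most $C(1+|x|)^a$. So the squared length of an edge not incident to $z$ changes by at most $C\{r_e^a|x_e-y_e|+r_e^{2a}\}$. An edge from $z$ to itself has length zero for both maps. Note also that $|z|\ge1/\kappa$.

*Case $a=0$.* Translate sample $2$ by $-cz/|z|$. Edges inside sample $2$ keep their length. For small $\kappa$, an edge joining $z$ to another sample loses at least $c|z|$ in squared length.

*Case $a>0$.* Choose $\mathcal N$ so that $|T_{2,\theta_2}x-x|\le(c/8)(1+|x|)^a$ on it. Then $|Tz|\ge|z|-(c/4)|z|^a$. By C2, choose $T'$ with $|T'z|\le|z|-c|z|^a$. In particular $c|z|^a\le|z|$, and so

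$$|Tz|^2-|T'z|^2\ge\tfrac34c|z|^a\cdot\tfrac34|z|\ge\tfrac c2|z|^q.$$

For any other observation $y$, we have $|Ty|,|T'y|\le C\kappa|z|$ and $|T'y-Ty|\le C\kappa^a|z|^a$. Also $|Tz|\le C|z|$ and $|T'z-Tz|\le C|z|^a$. Expanding the squares gives, for small $\kappa$,

$$|Tz-Ty|^2-|T'z-T'y|^2\ge(c/2-C\kappa^a)|z|^q\ge\tfrac c4|z|^q.$$

In both cases no edge incident to $z$ gets longer, and the edge of $\mathcal E_1$ with head $z$ loses at least $(c/4)|z|^q$ in squared length. This proves (a).

For (b), the hypothesis of (a) holds when $A$ is large. The sum in (7) is at most

$$\frac Cn\sum\nolimits'(1+|\varepsilon|)^q\le\frac{C|z|^q}{An}.$$

Finally, $|z|^q\ge2^{-q}A(nJ-1)$. So the right side of (7) exceeds $1$ for large $A$. □

The next lemma is a form of the theorem of Kesten (1971). We include a proof.

**Lemma 6.4.** *Suppose $\mathbf E|\varepsilon|^q=\infty$, and let $A>0$. Almost surely, for infinitely many $n$, the observation $z=\varepsilon_{n2}$ satisfies $(1+|z|)^q>A\sum'(1+|\varepsilon|)^q$.*

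*Proof.* List the variables $(1+|\varepsilon_{ij}|)^q$ row by row, with sample $2$ last in each row, as $\xi_1,\xi_2,\dots$. Put

$$s_N=A(\xi_1+\dots+\xi_N),\qquad\bar H(t)=\mathbf P(\xi_1>t),\qquad\psi(t)=\mathbf E(\xi_1\wedge t)=\int_0^t\bar H.$$

Then $\psi(s_N)\to\infty$. The variable

$$Y_N=A(\xi_{N+1}\wedge s_N)\,\bar H(s_N)/\psi(s_N)$$

has conditional mean $A\bar H(s_N)$ given $\xi_1,\dots,\xi_N$. If $\xi_{N+1}\le s_N$, then $\log\psi(s_{N+1})-\log\psi(s_N)\le Y_N$.

On the event $\sum_N\bar H(s_N)<\infty$, almost surely $\sum_N Y_N<\infty$ and $\xi_{N+1}\le s_N$ eventually. This would keep $\psi(s_N)$ bounded. Hence $\sum_N\bar H(s_N)=\infty$ almost surely.

The terms of this series are nonincreasing, so $\sum_n\bar H(s_{nJ-1})=\infty$ as well. The conditional Borel–Cantelli lemma gives $\xi_{nJ}>s_{nJ-1}$ infinitely often. □

Take $q=2$ and $A\ge16$ in this lemma. At the times it provides, the edge of $\mathcal E_1$ with head $z$ contributes at least $A/4$ to $M_n(\theta^\star)$. So infinite variance implies $\limsup M_n(\theta^\star)=\infty$ almost surely, as stated in the introduction.

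### 6.4. Proof of Theorem 3.2

For $s,t\ge0$ we have $s^2-t^2\le2s|s-t|$. Hence C1 gives, for any pair of points and any $\theta$,

$$g_e\le4C_0\,\ell\,r_e^a|x_e-y_e|\le8C_0\,\ell\,r_e^q. \tag{8}$$

**Step 1. Almost sure convergence.** If $\mathbf E|\varepsilon|^q<\infty$, then (8) gives B2 with $G=8C_0(1+|\cdot|)^q$, and Theorem 3.1 applies. If $\mathbf E|\varepsilon|^q=\infty$ and C2 holds, Lemmas 6.3(b) and 6.4 show that almost surely $\widehat\theta^{(n)}\notin\mathcal N$ infinitely often.

**Step 2. The tail condition is sufficient.** If $a=1$, Lemma 6.2 with constant $v_n$ gives $\Psi_n\le M_n(\theta^\star)+\gamma_n\to0$ in probability.

Let $a<1$, and fix $\sigma\ge1$ with $\bar F(s)\le(\sigma/s)^q$ for all $s$. Fix $R=2^l\sigma$ and $\delta\le1/2$, and take $z=\varepsilon_{n2}$. With probability tending to one, all observations have norm at most $\delta\sigma n^{1/q}$.

On this event we bound $\Gamma_n(\tau)$ for $\tau=8C_0(1+R)^q$, using (8).

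- Edges with both ends of norm at most $R$ contribute nothing.
- Edges incident to $z$ contribute at most $C(\delta^q+1/n)$.
- Every other edge belongs to some $\mathcal F_r$ with $r=2^i\sigma\in(R,2\delta\sigma n^{1/q}]$. By Lemma 6.1 with $K=C_0\ell$, these edges contribute at most $C\sum_rZ_r$.

Summing two geometric series gives $\mathbf E\sum_rZ_r\le C(R^{-\alpha}+\delta^\alpha)$. Since $\Psi_n\le J$, Lemma 4.2 yields

$$\limsup_n\mathbf E\Psi_n\le J\eta^2+C(R^{-\alpha}+\delta^\alpha).$$

Let $\eta,\delta\to0$ and $R\to\infty$. Then $\Psi_n\to0$ in probability, and Lemma 4.3 concludes in both cases.

**Step 3. The tail condition is necessary.** Let $a<1$, assume C2, and suppose that $\limsup t^q\bar F(t)>0$. Define $\sigma=\sigma(t)$ by

$$\sigma^q=16J\Big(1+\sup_{s\le t}s^q\bar F(s)\Big).$$

There are $c_2>0$ and a sequence $t\to\infty$ along which $\bar F(t)\ge c_2(\sigma/t)^q$. This is clear if $s^q\bar F(s)$ is bounded. Otherwise take points where it is at least half of its running supremum.

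For a small $\delta>0$, set $n=\lfloor\delta(t/\sigma)^q\rfloor$. This tends to infinity because $\bar F(t)\to0$.

Fix an observation $z$ of sample $2$. With probability at least $1-2^q/16\ge3/4$, all the others have norm at most $\sigma n^{1/q}/2\le\delta^{1/q}t/2$. On that event they coincide with their truncations $\varepsilon\mathbf 1_{|\varepsilon|\le t}$, which satisfy the tail hypothesis of Lemma 6.1 for all $s$.

Apply Lemma 6.1 to the truncated variables. On the same event, uniformly in $\theta\in\mathcal N$ and in the position of $z$, the sum in (7) is at most

$$C\sigma^q\Big(1+\sum_rZ_r\Big)+\frac2n\sum\nolimits'\big(1+|\varepsilon|\mathbf 1_{|\varepsilon|\le t}\big)^{2a},$$

where $r=2^i\sigma$ ranges over $[2\sigma,\sigma n^{1/q}]$. This bound has mean at most $C_2\sigma^q$, with $C_2$ independent of $t$ and $\delta$.

By Markov's inequality there is therefore an event of probability at least $1/2$, independent of $z$, on which the other observations have norm at most $\delta^{1/q}t/2$ and the sum in (7) is at most $4C_2\sigma^q$.

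Suppose that this event occurs and that $|z|>t$. For a small fixed $\delta$ and large $t$, Lemma 6.3(a) gives, on $\mathcal N$,

$$M_n(\theta)-\inf M_n\ge(c_1/\delta-4C_1C_2)\,\sigma^q\ge1.$$

The $n$ choices of $z$ give disjoint events. Hence, along our sequence, eventually

$$\mathbf P(\widehat\theta^{(n)}\notin\mathcal N)\ge n\bar F(t)/2\ge c_2\delta/4.\qquad\square$$

### 6.5. Proof of Theorem 3.3

**Step 1. Necessity.** If (3) fails, then $t^2\bar F(t)\ge c_2(1+V(t))$ along a sequence $t\to\infty$, for some $c_2>0$. Set $n=\lfloor\delta/\bar F(t)\rfloor$ with $\delta\le1/(4J)$, and fix an observation $z$ of sample $2$.

By the union bound and Markov's inequality, with probability at least $1/2$ all the other observations have norm at most $t$ and satisfy

$$\sum\nolimits'(1+|\varepsilon|)^2\le8nJ(1+V(t))\le8J\delta t^2/c_2.$$

If also $|z|>t$, and $\delta<c_2/(8JA)$, then Lemma 6.3(b) applies. The $n$ choices of $z$ give disjoint events, so eventually $\mathbf P(\widehat\theta^{(n)}\notin\mathcal N)\ge\delta/4$. This proves (i).

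In the location/scale model, write $T_{j,\theta_j}x=s_jx+b_j$. For $j\ge2$ the pair $(s_j,b_j)$ ranges over $(0,\infty)\times\mathbb R^m$, and consistency means $(\widehat s_j,\widehat b_j)\to(1,0)$. Conditions C1 and C2 hold with $a=1$. So both necessity claims in (ii) follow from (i) and from Lemmas 6.3(b) and 6.4.

For sufficiency we use the bound

$$W_2\big(\mu_j^{(n)}(\widehat\theta^{(n)}),P_1\big)\le2\,(M_n(\theta^\star)+\gamma_n)^{1/2}, \tag{9}$$

which follows from (2) and the triangle inequality.

**Step 2. Finite variance.** Here $W_2(P_j,\mu)\to0$ almost surely, so the right side of (9) tends to $0$. The means and total variances of both $P_j$ and $\mu_j^{(n)}(\widehat\theta^{(n)})$ then converge to those of $\mu$. The total variance of $\mu$ is positive, so $\widehat s_j\to1$ and $\widehat b_j\to0$ almost surely.

**Step 3. Infinite variance: the scales.** Assume (3) and $V(t)\to\infty$. Then $U(t)=\mathbf E(|\varepsilon|^2\wedge t^2)\sim V(t)$. Almost everywhere, $U'(t)/U(t)=2t\bar F(t)/U(t)=o(1/t)$. Hence $\bar F(t)\le t^{-2+o(1)}$ and $\mathbf E|\varepsilon|<\infty$.

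By continuity, for large $n$ we can choose $t_n\to\infty$ with $nU(t_n)=t_n^2$. Put $v_n=U(t_n)\to\infty$. By (3),

$$\sup_{s\le t_n}s^2\bar F(s)=o(v_n).$$

In particular $n\bar F(\delta t_n)\to0$ for every $\delta>0$. Lemma 6.2 gives $M_n(\theta^\star)=o_{\mathbf P}(v_n)$.

The average of $|\varepsilon_{ij}|^2\wedge t_n^2$ over $i\le n$ has mean $v_n$. Its variance is at most

$$\frac4n\int_0^{t_n}s^3\bar F(s)\,ds=o(v_n^2).$$

The truncation is inactive with probability tending to one, and the sample mean is bounded in probability. So the total variance of $P_j$ is $v_n(1+o_{\mathbf P}(1))$.

The square root of the total variance is $1$-Lipschitz for $W_2$. Thus (9) gives $\widehat s_j\to1$ in probability.

**Step 4. Infinite variance: the locations.** Every subsequence has a further subsequence along which $\widehat s_j\to1$ almost surely for all $j$. The vector $\widehat b$ satisfies (2) for the translation model with points $\widehat s_j\varepsilon_{ij}$ and true parameter $0$.

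The empirical laws of these points converge weakly to $\mu$. Since $\mathbf E|\varepsilon|<\infty$, the function $|x|$ is almost surely uniformly integrable under them. By (8) with $a=0$, we get $\lim_{\tau\to\infty}\limsup_n\Gamma_n(\tau)=0$ for this translation model.

Lemmas 4.2 and 4.3 are deterministic, so with Example 1 they give $\widehat b\to0$ almost surely along the subsequence. Hence $\widehat b\to0$ in probability. □
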